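# A Phase Transition for $p$-EMA at the Correlation Rate $e^{-\sqrt m}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The averaging process $p$-EMA gives the $n$-th observation the weight $n^{-p}$. Along trajectories with summable autocorrelations it converges almost surely if $p>\frac12$. We ask how fast correlations must decay before a smaller $p$, and hence a shorter memory, becomes admissible. For Lipschitz dynamical systems in which the autocorrelations of all Lipschitz observables decay like $\exp(-cm^\kappa)$, the critical exponent is discontinuous in $\kappa$. If $\kappa>\frac12$, every $p>0$ is admissible. For $\kappa=\frac12$ we construct a system and a bounded Lipschitz observable for which $p$-EMA diverges almost surely for every $p<\frac12$. For $\kappa\in(\frac12,1)$ we also characterize the regular weights that are always admissible, and we find the exact worst-case order of large deviations.

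**Keywords:** exponential moving averages, decay of correlations, almost sure convergence, large deviations, finitely dependent processes.

## 1. Introduction

Let $\theta$ be a measure preserving map of a probability space $(\Gamma,\pi)$, and suppose that we want to recover the mean $\eta=\int g\,d\pi$ from the observations $\widetilde\tau_n=g\circ\theta^{n-1}$. Köhne and Schiela (2025) study the estimate
$$
\widehat\tau_1=\widetilde\tau_1,\qquad \widehat\tau_n=(1-a_n)\widehat\tau_{n-1}+a_n\widetilde\tau_n \tag{1.1}
$$
with $a_n=n^{-p}$, which they call $p$-EMA. At time $n$ it remembers about $n^p$ observations, so small values of $p$ are attractive whenever outdated data should be discarded quickly. They prove that $\widehat\tau_n\to\eta$ almost surely if $p\in(\frac12,1]$ and $g\in L_2$ is bounded from below and has summable autocorrelations.

Their counterexample for $p<\frac12$ consists of independent observations with heavy tails. For bounded independent observations, Hoeffding's inequality gives convergence for all $p>0$. Moreover, in their application to stochastic gradient descent they note that correlations can decay geometrically, although only summability is used. This raises a question: *for bounded observations, how much decay of correlations does it take to get below $p=\frac12$?*

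We use the customary meaning of a mixing rate: $\theta$ is Lipschitz, and the rate holds for all Lipschitz observables. One might expect the admissible range of $p$ to grow gradually with the rate. It does not. Let $p_*(\kappa)$ be the infimum of all $p$ for which the rate $\exp(-cm^\kappa)$ guarantees almost sure convergence for Lipschitz observables. We show that
$$
p_*(\kappa)=\begin{cases}\frac12,&0<\kappa\le\frac12,\\[2pt]0,&\frac12<\kappa\le1.\end{cases} \tag{1.2}
$$
In particular, no polynomial rate lowers the exponent of Köhne and Schiela.

The following heuristic locates the transition. A function of $\ell$ consecutive observations has Lipschitz norm $e^{O(\ell)}$, so two such stretches decouple at distance $L\approx\ell^{1/\kappa}$. If a deviation of length $\ell$ has probability $\ell^{-s}$, a deviation of length $L$ should therefore have probability at most $\ell^{-2s}=L^{-2\kappa s}$. The exponent improves precisely if $2\kappa>1$. Most of our work goes into showing that two-point correlations impose no further constraint.

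Earlier results that derive large deviation bounds from decay of correlations use a stronger hypothesis. Melbourne (2009), Alves et al. (2011) and Aimino and Freitas (2019) assume decay against *all bounded measurable* test functions, which makes martingale methods available. In that setting the rate $\exp(-cm^\kappa)$ gives deviation probabilities $O(\exp(-c'n^{\kappa/(1+\kappa)}))$ (Aimino and Freitas 2019, Theorem 2), and nothing happens at $\kappa=\frac12$. Alves, Matias and Melbourne (2026) treat invertible maps, with bounded test functions that are measurable for a suitable partition. With regular functions on both sides, Dolgopyat, Kanigowski and Rodriguez Hertz (2024) show that exponential mixing of a smooth measure implies the Bernoulli property, while Bassols Cornudella and Castro (2026) show that exponential mixing of finite order does not imply the central limit theorem. Under our hypothesis, with $\kappa\in(\frac12,1)$, the worst-case deviation probability turns out to be
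$$
\exp\big(-\Theta((\log n)^\nu)\big),\qquad \nu=\frac{\log2}{\log(1/\kappa)}. \tag{1.3}
$$

Several of our tools come from elsewhere. Sums over Cantor-like sets of times were used for mixing sequences by Merlevède, Peligrad and Rio (2009), and averaging exponential moments by convexity goes back to Hoeffding (1963). Our counterexample is in the tradition of stationary, pairwise or tuplewise independent counterexamples to limit theorems (Janson 1988; Bradley and Pruss 2009). Here entire windows have to be pairwise independent, on all scales at once. To keep the construction stationary we use the finitely dependent coloring of Holroyd and Liggett (2016).

Section 2 proves convergence for $\kappa>\frac12$. Section 3 contains the counterexample for $\kappa=\frac12$. In Section 4 we use the same construction to characterize the admissible weights and to prove (1.3).

## 2. Convergence of $p$-EMA for Every $p>0$

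### 2.1. Autocorrelations and Weights

A *Lipschitz system* consists of a separable metric space $\Gamma$, a Lipschitz map $\theta:\Gamma\to\Gamma$ and a $\theta$-invariant Borel probability measure $\pi$. A *Lipschitz observable* is a function $f:\Gamma\to\mathbb R$ with $\|f\|:=\sup|f|+\operatorname{Lip}(f)<\infty$. With $\Lambda=\max(1,\operatorname{Lip}\theta)$ we have
$$
\|f_1f_2\|\le\|f_1\|\,\|f_2\|,\qquad \|f\circ\theta\|\le\Lambda\|f\|.
$$
Hölder observables are covered by passing to a power of the metric.

**Definition 2.1.** A Lipschitz system has *decay of order* $\kappa\in(0,1]$ if there are $C,c>0$ such that $\rho_f(m):=\int f\cdot f\circ\theta^m\,d\pi-(\int f\,d\pi)^2$ satisfies
$$
|\rho_f(m)|\le C\|f\|^2\exp(-cm^\kappa)
$$
for all Lipschitz observables $f$ and all $m\ge0$.

For positive weights $b_n$, the average $\sum_{k\le n}b_k\widetilde\tau_k/\sum_{k\le n}b_k$ obeys (1.1) with $a_n=b_n/(b_1+\dots+b_n)$.

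**Definition 2.2.** The weights are *regular* if $(b_n)$ is non-decreasing and $(a_n)$ is non-increasing.

The weights of $p$-EMA are regular for all $p\in(0,1]$, since $b_n/b_{n+1}=((n+1)^p-1)/n^p\le1$. For regular weights no observation has weight larger than $a_n$ in $\widehat\tau_n$, and therefore
$$
\operatorname{Var}(\widehat\tau_n)\le2a_n\sum_{m\ge0}|\rho_g(m)|. \tag{2.1}
$$

### 2.2. A Deviation Bound

Let $\kappa\in(\frac12,1)$, and let $\nu>1$ be as in (1.3), so that $\kappa^{-j}=2^{j/\nu}$. For $M\ge5$ we use the scales
$$
\ell_0=1,\qquad \ell_{j+1}=\lceil M\ell_j^{1/\kappa}\rceil. \tag{2.2}
$$
Taking logarithms and summing a geometric series gives
$$
\kappa\,2^{j/\nu}\log M\le\log\ell_j\le\frac{\kappa}{1-\kappa}\,2^{j/\nu}\log(2M),\qquad j\ge1. \tag{2.3}
$$

**Proposition 2.3.** *Consider a Lipschitz system with decay of order $\kappa\in(\frac12,1)$, a Lipschitz observable $g$ and $\varepsilon>0$. There are $C',c'>0$ such that for all regular weights and all $n$,*
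$$
\pi\big(|\widehat\tau_n-\eta|>\varepsilon\big)\le C'\exp\big(-c'(\log(1/a_n))^\nu\big).
$$

*Proof.* We may assume $\eta=0$, $|g|\le1$ and $\varepsilon\le1$. Put $t=\varepsilon/8$. We first bound sums over a sparse set of times, and then approximate $\widehat\tau_n$ by a convex combination of such sums.

*Step 1.* With $M$ to be chosen, define
$$
G_0=g,\quad G_{k+1}=G_k+G_k\circ\theta^{\ell_{k+1}},\qquad F_0=1+tg,\quad F_{k+1}=F_k\cdot F_k\circ\theta^{\ell_{k+1}}.
$$
Thus $G_k=\sum_u g\circ\theta^u$ and $F_k=\prod_u(1+tg\circ\theta^u)$, where $u$ runs through the $2^k$ subset sums of $\ell_1,\dots,\ell_k$. All of these lie in $[0,2\ell_k]$.

Let $D=\max(2\log\Lambda,\log\|F_0\|)$. Since $\|F_{k+1}\|\le\Lambda^{\ell_{k+1}}\|F_k\|^2$ and $\ell_{k+1}\ge5\ell_k$, induction gives $\|F_k\|\le e^{D\ell_k}$. As $D$ does not depend on $M$, we can choose $M$ so large that
$$
|\rho_{F_k}(\ell_{k+1})|\le C\exp\big((2D-cM^\kappa)\ell_k\big)\le t^2\qquad\text{for all }k.
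$$
The positive numbers $I_k=\int F_k\,d\pi$ then satisfy $I_0=1$ and $I_{k+1}\le I_k^2+t^2$. By induction, $I_k\le\exp((2^k-1)t^2)$. Using $e^x\le(1+x)e^{x^2}$ for $|x|\le\frac12$, we obtain
$$
\int e^{tG_k}\,d\pi\le\exp(2^{k+1}t^2). \tag{2.4}
$$

*Step 2.* Write $\widehat\tau_n=\sum_iw_i\,g\circ\theta^{i-1}$, where $w_1\le\dots\le w_n=a_n$ and $w_i=0$ for all other $i\in\mathbb Z$. Then $\sum_i|w_i-w_{i-u}|\le2ua_n$. Hence
$$
Y=\sum_iw_i\,2^{-k}G_k\circ\theta^{i-1}\qquad\text{satisfies}\qquad|\widehat\tau_n-Y|\le4\ell_ka_n.
$$
After enlarging $C'$, it suffices to treat $a_n\le(\varepsilon/8)^2$. Let $k$ be maximal with $8\ell_ka_n\le\varepsilon$. By convexity and invariance, (2.4) also holds with $2^kY$ in place of $G_k$. Markov's inequality yields
$$
\pi(\widehat\tau_n>\varepsilon)\le\pi(Y>\varepsilon/2)\le\exp\big(-2^k(t\varepsilon/2-2t^2)\big)=\exp(-2^k\varepsilon^2/32).
$$
By maximality, $\ell_{k+1}>\varepsilon/(8a_n)\ge a_n^{-1/2}$. So (2.3) bounds $2^k$ from below by a positive multiple of $(\log(1/a_n))^\nu$. The same argument applies to $-g$. ∎

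**Theorem 2.4.** *Consider a Lipschitz system with decay of order $\kappa>\frac12$, and let $p\in(0,1]$. For $\pi$-almost every initial point, $p$-EMA converges to $\int g\,d\pi$ for every bounded continuous $g$.*

*Proof.* Decreasing $\kappa$, we may assume $\kappa<1$. For Lipschitz $g$, the bound $C'\exp(-c'(p\log n)^\nu)$ of Proposition 2.3 is summable because $\nu>1$. The Borel–Cantelli lemma gives almost sure convergence.

On a separable metric space, weak convergence of probability measures is determined by countably many bounded Lipschitz functions. Hence the weighted empirical measures converge weakly to $\pi$ almost surely, which is the claim. ∎

## 3. On the Condition $\kappa>\frac12$

**Theorem 3.1.** *There are a compact Lipschitz system with decay of order $\frac12$ and a Lipschitz observable such that, for every $p\in(0,\frac12)$, $p$-EMA diverges almost surely.*

Together with Theorem 2.4 and the theorem of Köhne and Schiela quoted in the introduction, this proves (1.2).

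The observations will be built from indicator sequences of random sets $H\subset\mathbb Z$ that contain long intervals unusually often. Long intervals create positive correlations between distant windows. We cancel these exactly by letting the intervals of the next smaller scale repel each other.

### 3.1. Random Sets Seen Through Two Windows

All intervals are intervals of integers, and the length $|J|$ is the cardinality. For $S\subset\mathbb Z$ and finite $A\subset\mathbb Z$ put
$$
z_S(A)=\mathbf 1[S\cap A=\emptyset],\qquad h_S=1-z_S.
$$
Then $z_{S\cup S'}=z_Sz_{S'}$. For a family $\mathcal T$ of sets we write $z_{\mathcal T}=\prod_{J\in\mathcal T}z_J$.

The *avoidance function* of a random set $H$ is $v_H(A)=\mathbb E\,z_H(A)$. It is multiplicative under independent unions. By inclusion–exclusion, its values on the subsets of a finite set $W$ determine the law of $H\cap W$. We say that $H$ has *range* $D$ if $H\cap(-\infty,t]$ and $H\cap(t+D,\infty)$ are independent for all $t$.

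Let $\mathcal W_\ell$ be the family of sets that can be covered by two intervals of length $\ell$. It contains $\emptyset$. Let $\mathcal I_\ell$ be the family of intervals with length in $[\ell,8\ell]$. At most $8\ell$ of them have a given left, or a given right, endpoint. For $q>0$ define
$$
\Phi_{\ell,q}(A)=\frac q{\ell^2}\sum_{J\in\mathcal I_\ell}h_J(A)\le64q|A|.
$$
If each $J\in\mathcal I_\ell$ is selected independently with probability $1-e^{-q/\ell^2}$, the union $\mathcal B_{\ell,q}$ of the selected intervals has avoidance function $\exp(-\Phi_{\ell,q})$ and range $8\ell$.

### 3.2. Hiding One Scale

The next result provides a random set $R$ whose union with an independent copy of $\mathcal B_{L,q'}$ cannot be distinguished from $\mathcal B_{\ell,q}$ through two windows of length $\ell$.

**Proposition 3.2.** *There is an absolute constant $c_0\in(0,1]$ with the following property. If $\ell,L\in\mathbb N$ and $q,q'>0$ satisfy*
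$$
L\ge5\ell,\qquad q\le\frac\ell L,\qquad q'\Big(1+\frac{\ell^2}L\Big)\le c_0q^2, \tag{3.1}
$$
*then there is a stationary random set $R$ of range $60L$ with*
$$
v_R=\exp(-\Phi_{\ell,q}+\Phi_{L,q'})\qquad\text{on }\mathcal W_\ell.
$$

The proof has three ingredients:

1. On $\mathcal W_\ell$, a long interval is a signed combination of single short intervals and pairs of them (Lemma 3.3).
2. Locally, the desired avoidance function is therefore that of a small perturbation of a product measure (Lemma 3.4).
3. The local pieces can be placed along a stationary partition of finite range (Lemma 3.5).

In this subsection, $\lesssim$ hides absolute constants that do not depend on $c_0$.

**Lemma 3.3.** *The following identities hold on $\mathcal W_\ell$.*

*(a) For every finite $\mathcal K\subset\mathcal I_\ell$ we have $z_{\mathcal K}=\sum_{\mathcal T\subset\mathcal K,\,|\mathcal T|\le4}d_{\mathcal K}(\mathcal T)z_{\mathcal T}$ with $|d_{\mathcal K}(\mathcal T)|\lesssim2^{|\mathcal K|}$.*

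*(b) For every interval $S$ with $|S|\ge5\ell$ we have $z_S=\sum_{\mathcal T}c_S(\mathcal T)z_{\mathcal T}$, where $\mathcal T$ consists of one or two members of $\mathcal I_\ell$ contained in $S$. The coefficients satisfy $|c_S(\{J\})|\le\ell^{-2}$ and, for $J\ne J'$,*
$$
|c_S(\{J,J'\})|\le\ell^{-4}+\ell^{-2}\,\mathbf 1\big[\min S=\min(J\cup J')\text{ or }\max S=\max(J\cup J')\big].
$$

*Proof.* Write $A\in\mathcal W_\ell$ as $A_1\cup A_2$, with each part contained in an interval of length $\ell$. If $A_e\neq\emptyset$, an interval $J$ with $|J|\ge\ell$ meets $A_e$ if and only if
$$
\min J\le\max A_e\quad\text{and}\quad\max J\ge\min A_e. \tag{3.2}
$$
So if $J_1,\dots,J_m\in\mathcal I_\ell$ have increasing left and right endpoints, the indices $i$ with $J_i\cap A_e\ne\emptyset$ are consecutive.

(a) The case $\mathcal K=\emptyset$ is trivial. Otherwise let $J_1,\dots,J_m$ be the inclusion-maximal members of $\mathcal K$, ordered from left to right. Then
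$$
N=\sum_{i\le m}h_{J_i}-\sum_{i<m}h_{J_i}h_{J_{i+1}}
$$
counts the maximal runs of indices whose intervals meet $A$. Hence $N\in\{0,1,2\}$, and $z_{\mathcal K}=\mathbf 1[N=0]=(N-1)(N-2)/2$. This is a polynomial of degree at most four in the $z_{J_i}$. The absolute values of its coefficients sum to at most $(6m+2)^2\lesssim2^{|\mathcal K|}$.

(b) Split $S$ into consecutive intervals $B_1,\dots,B_{m+3}$ with lengths in $[\ell,2\ell)$, where $m\ge2$. Put $x_1=\min S$ and $y_m=\max S$. Choose the remaining points $x_i\in B_i$ and $y_i\in B_{i+3}$, $1\le i\le m$, uniformly and independently. The intervals $J_i=[x_i,y_i]$ have union $S$. Both they and the overlaps $J_i\cap J_{i+1}=[x_{i+1},y_i]\supset B_{i+2}$ belong to $\mathcal I_\ell$. We list them as
$$
K_{2i-1}=J_i\quad(i\le m),\qquad K_{2i}=J_i\cap J_{i+1}\quad(i<m).
$$

Consider the subgraph of the path on $\{1,\dots,m\}$ that has the vertex $i$ if $J_i$ meets $A$, and the edge $\{i,i+1\}$ if $J_i\cap J_{i+1}$ meets $A$. It is the union of the corresponding graphs for $A_1$ and $A_2$, each of which is connected or empty by (3.2). Its number of components, $N=\sum_a(-1)^{a-1}h_{K_a}$, is therefore at most two. Again $z_S=(N-1)(N-2)/2$.

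With $Z=1-N=\sum_a(-1)^{a-1}z_{K_a}$, this reads $z_S=Z(Z+1)/2$. We expand, using $z_K^2=z_K$ and the fact that $K_a$ and $K_{a+1}$ are nested. This gives
$$
z_S=\sum_{b\ge a+2}(-1)^{a+b}z_{K_a}z_{K_b}-\sum_{i=2}^{m-1}z_{J_i}. \tag{3.3}
$$

Now take the expectation over the $x_i$ and $y_i$. A given interval can occur as $K_a$ for at most one $a$, since the blocks containing its endpoints determine $a$. For $2\le i\le m-1$, both endpoints of $J_i$ are random, which gives $|c_S(\{J\})|\le\ell^{-2}$.

For $b\ge a+2$, the endpoints of $K_a$ and $K_b$ are four different variables. If $a>1$ and $b<2m-1$, all four are random, and each value of the pair has probability at most $\ell^{-4}$. Otherwise at least two are random, and $K_a\cup K_b$ shares its minimum or its maximum with $S$. ∎

From now on assume (3.1), and put $\lambda=q/\ell^2$ and $\lambda'=q'/L^2$. For an interval $Q$ with $|Q|\le L$, let
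$$
Q^+=[\min Q,\max Q+8L],\qquad\mathcal F_Q=\{J\in\mathcal I_\ell:J\subset Q^+\},\qquad\mathcal G_Q=\{I\in\mathcal I_L:\min I\in Q\}.
$$

**Lemma 3.4.** *If $c_0$ is sufficiently small, there is a random set $R_Q\subset Q^+$ with*
$$
v_{R_Q}=\exp\Big(-\frac\lambda{40}\sum_{J\in\mathcal F_Q}h_J+\lambda'\sum_{I\in\mathcal G_Q}h_I\Big)\qquad\text{on }\mathcal W_\ell. \tag{3.4}
$$

*Proof.* *Step 1: the long intervals.* Let $\vartheta=\lambda'|\mathcal G_Q|\le8q'\le8$. All members of $\mathcal G_Q$ contain $\max Q$. So each nonempty union of them is an interval $S\subset Q^+$ with $|S|\ge L\ge5\ell$. The exponential series gives
$$
\exp\Big(\lambda'\sum_{I\in\mathcal G_Q}h_I\Big)=e^\vartheta\sum_{k\ge0}\frac{(-\lambda')^k}{k!}\sum_{I_1,\dots,I_k\in\mathcal G_Q}z_{I_1\cup\dots\cup I_k}=e^\vartheta+\sum_S\sigma(S)z_S,
$$
where $\sum_S|\sigma(S)|\le e^\vartheta(e^\vartheta-1)\lesssim q'$. If $\min S=x$, one of the $I_i$ starts at $x$. Hence
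$$
\sum_{S:\,\min S=x}|\sigma(S)|\le e^\vartheta\sum_{k\ge1}\frac{k\cdot8L\lambda'\cdot\vartheta^{k-1}}{k!}\lesssim\frac{q'}L,
$$
and likewise for $\max S=x$. Inserting Lemma 3.3(b), we obtain on $\mathcal W_\ell$
$$
\exp\Big(\lambda'\sum_{I\in\mathcal G_Q}h_I\Big)=1+\sum_{\mathcal T\subset\mathcal F_Q,\,|\mathcal T|\le2}c(\mathcal T)z_{\mathcal T}. \tag{3.5}
$$
For $|\mathcal T|=0,1,2$ we have $|c(\mathcal T)|\lesssim q'$, $q'\ell^{-2}$ and $q'\ell^{-4}(1+\ell^2/L)$, respectively. By (3.1) and $q\le1$, in all three cases
$$
|c(\mathcal T)|\lesssim c_0\lambda^{|\mathcal T|}. \tag{3.6}
$$

*Step 2: the short intervals.* Select each member of $\mathcal F_Q$ independently with probability $1-e^{-\lambda/40}$. The family $\mathcal J$ is selected with probability
$$
P(\mathcal J)=P(\emptyset)\,r^{|\mathcal J|},\qquad r=e^{\lambda/40}-1\in\Big[\frac\lambda{40},\frac\lambda{20}\Big].
$$
Since $|\mathcal F_Q|\le72L\ell$ and $q\le\ell/L$, we have $r\le1$ and $r|\mathcal F_Q|\le4$.

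The right-hand side of (3.4) is the product of $\sum_{\mathcal J}P(\mathcal J)z_{\mathcal J}$ and (3.5). On $\mathcal W_\ell$ it therefore equals
$$
\sum_{\mathcal K\subset\mathcal F_Q}\big(P(\mathcal K)+\mu(\mathcal K)\big)z_{\mathcal K},\qquad\mu(\mathcal K)=\sum_{\mathcal J\cup\mathcal T=\mathcal K}P(\mathcal J)c(\mathcal T).
$$
The last sum has at most $3^{|\mathcal K|}$ terms, each with $|\mathcal J|+|\mathcal T|\ge|\mathcal K|$. By (3.6),
$$
|\mu(\mathcal K)|\lesssim c_03^{|\mathcal K|}P(\mathcal K).
$$

*Step 3: positivity.* This bound does not make $P+\mu$ nonnegative on large families, so we move the perturbation to small ones. By Lemma 3.3(a), on $\mathcal W_\ell$ we have $\sum\mu(\mathcal K)z_{\mathcal K}=\sum\mu'(\mathcal T)z_{\mathcal T}$. Here $\mu'(\mathcal T)=0$ for $|\mathcal T|>4$, and otherwise
$$
|\mu'(\mathcal T)|\lesssim c_0\sum_{\mathcal T\subset\mathcal K\subset\mathcal F_Q}6^{|\mathcal K|}P(\mathcal K)\le c_06^4(1+6r)^{|\mathcal F_Q|}P(\mathcal T)\le c_06^4e^{24}P(\mathcal T).
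$$
For a sufficiently small absolute $c_0$ it follows that $P+\mu'\ge0$. Evaluating at $A=\emptyset$ shows that $P+\mu'$ has total mass one. Let $R_Q$ be the union of a family drawn from this distribution. ∎

Placing the sets $R_Q$ along a randomly shifted lattice would give stationarity, but the shift would be shared by arbitrarily distant windows. We use the following result instead.

**Theorem** (Holroyd and Liggett 2016, Theorem 1). *There is a stationary process $(\chi_i)_{i\in\mathbb Z}$ with values in $\{1,2,3,4\}$ such that $\chi_i\ne\chi_{i+1}$ almost surely, and such that $(\chi_i)_{i<0}$ and $(\chi_i)_{i>0}$ are independent.*

Thinning a set by means of a coloring is a standard device; see, e.g., Holroyd, Schramm and Wilson (2017). We need a version whose range is linear in the spacing.

**Lemma 3.5.** *For every $L\ge5$ there is a stationary random set $E$ of range $15L$, unbounded in both directions, whose consecutive points have distances in $(L/4,L)$.*

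*Proof.* For $u=1,2,4,\dots$ we construct a stationary set $E_u$ with gaps in $[u,2u)$ and range $30u$. The lemma follows by taking $u\in(L/4,L/2]$. Let $E_1=\mathbb Z$.

Given $E_u$, color its points in their natural order by an independent copy of $\chi$. As $\chi$ is stationary, the conditional law does not depend on which point receives the index $0$. So the colored set is stationary.

Two half-lines separated by $30u$ sites are separated by a point of $E_u$. Given $E_u$, their colorings are therefore independent, and each has a law that depends only on the part of $E_u$ in that half-line. Hence the colored set also has range $30u$.

Keep the points whose color exceeds those of both neighbors. A monotone run of colors has at most three steps, so consecutive kept points are between two and six steps apart. Their distance thus lies in $[2u,12u)$. Subdivide each gap into pieces of length $2u$, with the last piece absorbing the remainder. This defines $E_{2u}$, with gaps in $[2u,4u)$. Whether $t\in E_{2u}$ is determined by the colored set in $[t-14u,t+14u]$, so $E_{2u}$ has range $58u\le60u$. ∎

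*Proof of Proposition 3.2.* The set $E$ of Lemma 3.5 partitions $\mathbb Z$ into cells $Q=[e,e')$. For $J\in\mathcal I_\ell$, let $N_J$ be the number of cells with $J\subset Q^+$. These cells lie in $(\min J-9L,\min J+L)$, so $N_J\le40$.

Given $E$, make the following choices independently:

- For each cell $Q$, draw $R_Q$ as in Lemma 3.4, using translates of one fixed law for all cells of the same length.
- Select each $J\in\mathcal I_\ell$ with probability $1-\exp(-\lambda(1-N_J/40))$.

Let $R$ be the union of all these pieces. It is stationary. Every $I\in\mathcal I_L$ belongs to exactly one $\mathcal G_Q$. So by (3.4), the conditional avoidance function of $R$ equals $\exp(-\Phi_{\ell,q}+\Phi_{L,q'})$ on $\mathcal W_\ell$, whatever $E$ is.

Each piece lives in an interval, $Q^+$ or $J$, of length at most $9L$. Its law is determined by the points of $E$ within distance $10L$ of that interval. Hence $R\cap(-\infty,t]$ and $R\cap(t+60L,\infty)$ are independent given $E$. Their conditional laws depend only on $E\cap(-\infty,t+20L]$ and $E\cap(t+40L,\infty)$, respectively, and these two sets are independent. Thus $R$ has range $60L$. ∎

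### 3.3. Hiding All Scales

We call a sequence $(\ell_j,q_j)_{j\ge0}$ *compatible* if (3.1) holds for $(\ell,L,q,q')=(\ell_j,\ell_{j+1},q_j,q_{j+1})$ and every $j$.

**Proposition 3.6.** *For every compatible sequence there is a stationary random set $H$ with $\mathbb P(0\in H)<1$ such that for all $k$:*

1. *$H\cap[0,\ell_k)$ and $H\cap[m,m+\ell_k)$ are independent whenever $m\ge61\ell_k$.*
2. *$\mathbb P([0,\ell_k)\subset H)\ge q_k/2$.*
3. *$H\cap[0,n)$ contains an interval of length $\ell_k$ with probability at least $1-40\ell_k/(nq_k)$.*

*Proof.* Let $R_0,R_1,\dots$ be independent, where $R_j$ is given by Proposition 3.2 for the scales $\ell_j$ and $\ell_{j+1}$. Put $H_k=\bigcup_{j\ge k}R_j$ and $H=H_0$. Since $q_0\le\frac15$ and $q_{j+1}\le q_j^2$, we have $q_j\to0$. The families $\mathcal W_{\ell_j}$ increase with $j$, so on $\mathcal W_{\ell_k}$ the product of the avoidance functions telescopes:
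$$
v_{H_k}=\lim_{j\to\infty}\exp(-\Phi_{\ell_k,q_k}+\Phi_{\ell_j,q_j})=\exp(-\Phi_{\ell_k,q_k}).
$$
Thus, on any two intervals of length $\ell_k$, the set $H_k$ has the same joint law as $\mathcal B_{\ell_k,q_k}$. For $k=0$ this gives $\mathbb P(0\in H)<1$.

For 1, the restrictions of $H_k$ to the two windows are independent, since $\mathcal B_{\ell_k,q_k}$ has range $8\ell_k$. The same holds for each of $R_0,\dots,R_{k-1}$, which have range $60\ell_k$. These $k+1$ random sets are independent, and their union is $H$.

For 2, at least $\ell_k^2$ members of $\mathcal I_{\ell_k}$ contain $[0,\ell_k)$. Hence $\mathbb P([0,\ell_k)\subset H_k)\ge1-e^{-q_k}\ge q_k/2$.

For 3, we may assume $n\ge20\ell_k$. Consider the events
$$
\{10\ell_ki+[0,\ell_k)\subset H_k\},\qquad 0\le i<\lfloor n/(10\ell_k)\rfloor.
$$
They are pairwise independent, and their probabilities sum to at least $nq_k/(40\ell_k)$. Chebyshev's inequality gives the claim. ∎

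**Lemma 3.7.** *Consider regular weights and the observations $\widetilde\tau_n=\mathbf 1[n-1\in H]$. Suppose that along a sequence of pairs $(n,k)$ we have*
$$
\frac{nq_k}{\ell_k}\to\infty\qquad\text{and}\qquad a_n\ell_k\to\infty.
$$
*Then $\limsup_n\widehat\tau_n=1$ almost surely.*

*Proof.* By Proposition 3.6, the probability that the first $n$ observations contain $\ell_k$ consecutive ones tends to one along the sequence. By Fatou's lemma, this almost surely happens for infinitely many pairs. If such a run ends at time $m$, then $\ell_k\le m\le n$, and monotonicity of $(a_i)$ gives
$$
1-\widehat\tau_m\le(1-a_n)^{\ell_k}\le e^{-a_n\ell_k}.
$$
Since $\ell_k\to\infty$, these times $m$ tend to infinity. ∎

We equip $\{0,1\}^{\mathbb N_0}$ with the metric $d_0(\omega,\omega')=2^{-\min\{t:\,\omega_t\ne\omega'_t\}}$, for which the shift is $2$-Lipschitz. The law $\pi_H$ of $(\mathbf 1[t\in H])_{t\ge0}$ is shift invariant.

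To verify decay of correlations we use the following observation. Suppose $f'$ satisfies $\sup|f'|\le\|f\|$ and $\sup|f-f'|\le2^{-\ell}\|f\|$, and is independent of $f'\circ\theta^m$. Then
$$
|\rho_f(m)|\le2^{1-\ell}\|f\|^2, \tag{3.7}
$$
because $|\operatorname{Cov}(U,V)|\le\sup|U|\sup|V|$. The same reasoning bounds the correlations between two different observables.

*Proof of Theorem 3.1.* We first treat a single value of $p$, and then take a product.

*Step 1.* Given $s>1$, choose an integer $\ell_0\ge5$ with $\ell_0^{s-1}\ge2/c_0$, and put
$$
\ell_{j+1}=\ell_j^2,\qquad q_j=\frac2{c_0}\,\ell_j^{-s}. \tag{3.8}
$$
Then $q_j\le\ell_j^{-1}=\ell_j/\ell_{j+1}$ and $2q_{j+1}=c_0q_j^2$, so the sequence is compatible. Let $H$ be given by Proposition 3.6. For every $\ell\ge\ell_0$ there is $k$ with $\ell\le\ell_k\le\ell^2$. Therefore
$$
H\cap[0,\ell)\text{ and }H\cap[m,m+\ell)\text{ are independent if }\ell\ge\ell_0\text{ and }m\ge61\ell^2. \tag{3.9}
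$$
If $1+s<1/p$, choose $u\in(1+s,1/p)$ and $n=\lceil\ell_k^u\rceil$. Then $nq_k/\ell_k\to\infty$ and $n^{-p}\ell_k\to\infty$ as $k\to\infty$. So Lemma 3.7 applies to $p$-EMA.

*Step 2.* Carry out Step 1 for $s_i=1+1/i$, $i\in\mathbb N$, with strictly increasing initial scales $\ell_0=m_i$. Denote the resulting sets by $H^{(i)}$. Let $\Gamma=\prod_i\{0,1\}^{\mathbb N_0}$ and $\pi=\bigotimes_i\pi_{H^{(i)}}$, and let $\theta$ shift every component. Put
$$
d(\omega,\omega')=\sup_i2^{-m_i}d_0(\omega^{(i)},\omega'^{(i)}),\qquad g(\omega)=\sum_i2^{-m_i}\omega_0^{(i)}.
$$
Then $\Gamma$ is compact, and both $\theta$ and $g$ are $2$-Lipschitz.

Given $m$, let $\ell=\lfloor\sqrt{m/61}\rfloor$. Setting $\omega_t^{(i)}$ to zero whenever $m_i>\ell$ or $t\ge\ell$ moves $\omega$ by at most $2^{-\ell}$. Let $f'$ be the composition of a Lipschitz observable $f$ with this truncation. By (3.9), $f'$ and $f'\circ\theta^m$ are independent. So (3.7) shows that the system has decay of order $\frac12$.

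Now let $p<\frac12$, and choose $i$ with $1+s_i<1/p$. Write $g=2^{-m_i}\omega_0^{(i)}+g'$, where $g'$ is Lipschitz and depends only on the other components. For almost every $\omega^{(i)}$, Step 1 provides times along which $p$-EMA of $\omega_0^{(i)}$ tends to one. By (2.1), $p$-EMA of $g'$ converges to its mean in $L_2$, and hence almost surely along a subsequence of these times. Fubini's theorem gives
$$
\limsup_n\widehat\tau_n\ge\eta+2^{-m_i}\,\mathbb P(0\notin H^{(i)})>\eta\qquad\text{almost surely}.
$$
On the other hand, (2.1) implies $\liminf_n\widehat\tau_n\le\eta$ almost surely. ∎

## 4. Implications for General Weights and Large Deviations

For $\kappa>\frac12$, a memory of length $n^p$ is longer than necessary for every $p>0$. We can say exactly how long the memory $1/a_n$ has to be.

**Theorem 4.1.** *Let $\kappa\in(\frac12,1)$ and $\nu=\log2/\log(1/\kappa)$. For regular weights, the following are equivalent:*

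1. *$\widehat\tau_n\to\eta$ almost surely for every Lipschitz system with decay of order $\kappa$ and every Lipschitz observable.*
2. *$\log(1/a_n)/(\log n)^{1/\nu}\to\infty$.*

*Proof.* If 2 holds, the bound of Proposition 2.3 is eventually smaller than $n^{-2}$, and 1 follows from the Borel–Cantelli lemma.

For the converse, take the scales (2.2), with $M$ to be chosen, and put
$$
q_0=\frac1{\ell_1},\qquad q_{j+1}=\frac{c_0q_j^2}{\ell_{j+2}}.
$$
Then $q_j\le1/\ell_{j+1}$ and $1+\ell_j^2/\ell_{j+1}\le\ell_{j+2}$, so the sequence is compatible. By (2.3) and $\nu>1$,
$$
2^{-j}\log\frac1{q_j}=\log\ell_1+\sum_{i=1}^j2^{-i}\log\frac{\ell_{i+1}}{c_0}\le D_\kappa\log M, \tag{4.1}
$$
where $D_\kappa$ depends only on $\kappa$. Let $H$ be given by Proposition 3.6. We consider the shift with the measure $\pi_H$ and the observable $g(\omega)=\omega_0$, for which $\eta<1$.

For $m\ge61$, let $k$ be maximal with $61\ell_k\le m$. Then $m<61\ell_{k+1}\le122M\ell_k^{1/\kappa}$, so $\ell_k\ge(m/(122M))^\kappa$. Truncation after $\ell_k$ coordinates and (3.7) show that the system has decay of order $\kappa$.

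If 2 fails, there is $D>0$ with $\log(1/a_n)\le D(\log n)^{1/\nu}$ for infinitely many $n$. Choose $M$ so large that
$$
\kappa(8D_\kappa)^{-1/\nu}(\log M)^{1-1/\nu}\ge D+1.
$$
For large $n$ of this kind, let $k$ be maximal with $2^kD_\kappa\log M\le\frac14\log n$. By (4.1), $q_k\ge n^{-1/4}$, and so $nq_k/\ell_k\ge nq_k^2\ge\sqrt n$. By maximality and (2.3),
$$
\log\ell_k\ge\kappa\Big(\frac{\log n}{8D_\kappa\log M}\Big)^{1/\nu}\log M\ge(D+1)(\log n)^{1/\nu}.
$$
Hence $a_n\ell_k\to\infty$ along these $n$. Lemma 3.7 gives $\limsup_n\widehat\tau_n=1>\eta$ almost surely, so 1 fails. ∎

The same examples show what two-point correlations can say about the arithmetic mean. Write
$$
\mathrm{LD}(n,\varepsilon)=\pi\Big(\Big|\frac1n\sum_{k<n}g\circ\theta^k-\eta\Big|>\varepsilon\Big).
$$

**Corollary 4.2.** *The following statements concern Lipschitz systems and Lipschitz observables.*

1. *If the system has decay of order $\kappa\in(\frac12,1)$, then $\mathrm{LD}(n,\varepsilon)\le C'\exp(-c'(\log n)^\nu)$. For a suitable such system, observable and $\varepsilon$, there is $C''$ with $\mathrm{LD}(n,\varepsilon)\ge\exp(-C''(\log n)^\nu)$ for all $n\ge2$.*
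2. *If the system has decay of order $\kappa\le\frac12$, then $\mathrm{LD}(n,\varepsilon)=O(1/n)$. For every $s>1$, a suitable such system, observable and $\varepsilon$ satisfy $\mathrm{LD}(n,\varepsilon)\ge n^{-s}$ for infinitely many $n$.*

*Proof.* The upper bounds follow from Proposition 2.3 and from (2.1), with $a_n=1/n$. For the lower bounds we use $\pi_H$, $g(\omega)=\omega_0$ and $\varepsilon<1-\eta$. By Proposition 3.6, $\mathrm{LD}(n,\varepsilon)\ge q_k/2$ whenever $n\le\ell_k$.

For 1, take the system from the proof of Theorem 4.1 with $M=5$, and the smallest $k$ with $\ell_k\ge n$. By (2.3), $2^k=O((\log n)^\nu)$, and (4.1) gives the claim.

For 2, take the sequence (3.8) and $n=\ell_k$. This system has decay of order $\frac12$ by (3.7) and (3.9). ∎

## 5. Conclusion

The exponent $\frac12$ in the convergence theory of $p$-EMA is not caused by heavy tails alone. It remains critical for bounded observations even when all Lipschitz observables decorrelate at the rate $e^{-c\sqrt m}$. Every stretched exponential rate of higher order removes the restriction completely, and for $\kappa\in(\frac12,1)$ Theorem 4.1 gives the exact memory that is required.

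Two cases are not decided here. One is the endpoint $p=\frac12$ for $\kappa\le\frac12$, which does not affect (1.2). The other concerns smooth invariant measures: Theorem 2.4 applies to them, but our counterexamples are symbolic, and smoothness might lower the threshold for $\kappa$.
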